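\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lat}[1]{\Lambda_{#1}}
\newcommand{\nb}{n_{\mathrm b}}

\begin{document}

\title{A Short Proof of the Overflow-Margin Law for
Progressive-Resolution Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Progressive-resolution secure aggregation discloses a sum of client updates
one digit layer at a time, and each layer needs a modulus large enough to
prevent overflow. Azimi-Abarghouyi showed that, for $K$ clients and radix
$\rho$, a margin of $\tfrac12\log_\rho K+O(1)$ digits suffices for
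independent zero-mean symbols and aggregate noise of order $\sqrt K$, and
that a layerwise modular interface needs this margin when the digits are
uniform. That proof invokes Pinelis's vector Bernstein inequality and the
lattice local limit theorem. We give a short, self-contained proof of both
directions. For sufficiency, we delete the same terms from two power series
and compare what remains. For necessity, we bound the correlation of the
digit sum with a clipped copy of itself. The hypotheses are unchanged and the
conclusions are slightly stronger. The sufficient rule has smaller constants,
and the converse, previously stated with an unspecified constant for large
$K$, holds with constant one for every $K$ and every odd radix.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{ecure} aggregation adds masked client updates in a finite
group, so the server receives a residue of their sum \cite{bonawitz}. The
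modulus sets both the upload length and the chance that this residue differs
from the true sum. In progressive-resolution secure aggregation (PSA),
introduced by Azimi-Abarghouyi \cite{psa}, an update is split into digit
layers whose sums are released separately. Each layer then needs its own
spare digits, called its \emph{overflow margin}.

The main result of \cite{psa} determines this margin. With $K$ clients and
radix $\rho$, it is $\tfrac12\log_\rho K+O(1)$: sufficiency is
\cite[Thm.~1]{psa} and necessity is \cite[Thm.~2]{psa}. Every further release
therefore costs about $\tfrac12\log_2K$ bits per coordinate. The two
directions are reduced there to a dimension-free Bernstein inequality
\cite{pinelis} and to the local limit theorem, respectively, and these cited
results do the probabilistic work.

We do that work directly. To bound a layer sum $\mathbf S$, we expand
$\cosh\|\mathbf S\|$ as a power series in the client symbols. Terms in which
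some client occurs exactly once have mean zero, and the other terms are
dominated by a product with one factor per client. To show that a digit sum
$S$ has no likely value $s$, we clip $S-s$ to $[-\rho,\rho]$. The clipped
variable is bounded, so its covariance with $S$ is $O(\sqrt K)$. Each of the
$K$ clients contributes at least a fixed multiple of $\Prob[S=s]$ to that
covariance, so $\Prob[S=s]=O(1/\sqrt K)$.

\subsection{Contributions}

These two arguments yield three results.
\begin{enumerate}[leftmargin=1.4em]
\item We prove the margin rules of \cite[Thm.~1]{psa} for every lattice and
block dimension without citing a concentration inequality. The coefficient
$\tfrac23$ there becomes $\tfrac13$, and $\log(4L/\delta_w)$ becomes
$\log(2L/\delta_w)$.
\item We prove the converse of \cite[Thm.~2]{psa} by a second-moment
calculation. Its unspecified constants become $C=1$ and $K_0=1$.
\item We recover the payload formula of \cite[Cor.~1]{psa} with explicit
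error terms valid for all $K$.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\emph{Overflow in secure aggregation.} Wraparound of a single noisy sum is
analyzed in \cite{ddgauss}. The layered model and both theorems are due to
\cite{psa}, which contains the only earlier proof of them that we know. We
keep its two reductions: comparison with the packing radius for sufficiency,
and conditioning on all layers but one for necessity.

\emph{Concentration of vector sums.} The exponential moment inequality
\eqref{eq:cosh} derived below is due to Pinelis and Sakhanenko \cite{ps}.
Pinelis \cite[Sec.~3]{pinelis} proves a martingale version by bounding a
second derivative of $\cosh\|\cdot\|$, applying Taylor's formula, and
forming a supermartingale. The smaller constants in our margin rule can also
be read from his Theorem~3.3. Two recent arguments use convexity one summand
at a time. Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{js} obtain bounds in
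terms of the ranges of the summands, whereas the margin rule uses their second
moments. Chen and Lyu \cite[Lemma~C.1]{chenlyu} first symmetrize, which
doubles the second moment and loses the leading constant needed here. We use
instead the classical device, familiar from Khintchine's inequality, of
expanding an even power and discarding terms of mean zero; see
\cite[App.~F.2]{xu} for a recent vector instance. Treating all powers at once
removes the need to count the surviving terms.

\emph{Point probabilities of sums.} Bounds of order $K^{-1/2}$ belong to the
theory of concentration functions \cite{kesten} and Littlewood--Offord
inequalities \cite{lr}. For uniform digits, Mattner and Roos \cite{mr} obtain
the sharp constant by Fourier inversion. Our clipped test function is borrowed
from the concentration-inequality approach to Stein's method
\cite{hochen}, \cite[Ch.~3]{cgs}, where it serves as one step toward normal
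approximation. For uniform digits this step alone gives the required bound,
with no remainder term.

\emph{Discrete Gaussian noise.} The discrete Gaussian is sub-Gaussian at every
scale \cite{mp,cks}. We include the standard proof for completeness and claim
no simplification of it.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Layers and Carries}

Only the arithmetic of PSA matters here, since its masks and pads are removed
from every released sum. Let $K,L,\nb\ge1$, let $\rho\ge3$ be odd, and put
$\lat\ell=\rho^{\ell-1}\lat1$ for a full-rank lattice
$\lat1\subset\R^{\nb}$. Write $r_\ell$ and $p_\ell$ for the covering and
packing radii of $\lat\ell$. The ratio $\kappa=r_\ell/p_\ell$ is the same for
all $\ell$. Norms are Euclidean and $\log$ is the natural logarithm.

At layer $\ell\in\{1,\ldots,L\}$, client $k$ holds a symbol
$\mathbf x_k^\ell\in\lat\ell$ and adds noise $\mathbf z_k^\ell\in\lat\ell$.
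The model of \cite{psa} assumes that the symbol lies in the Voronoi cell of
$\lat{\ell+1}$ at the origin. We use only the consequence
$\|\mathbf x_k^\ell\|\le r_{\ell+1}$. Put
$\mathbf S_\ell=\sum_k\mathbf x_k^\ell$ and
$\mathbf Z_\ell=\sum_k\mathbf z_k^\ell$.

Given an integer margin $m_\ell\ge0$, the server receives
$\mathbf S_\ell+\mathbf Z_\ell-\mathbf c_\ell$, where the \emph{carry}
$\mathbf c_\ell$ is a point of $\rho^{m_\ell}\lat{\ell+1}$ nearest to
$\mathbf S_\ell+\mathbf Z_\ell$. Nonzero points of that lattice have norm at
least $2\rho^{m_\ell}p_{\ell+1}$, so
\begin{align}\label{eq:nocarry}
\|\mathbf S_\ell\|+\|\mathbf Z_\ell\|<\rho^{m_\ell}p_{\ell+1}
\quad\Longrightarrow\quad\mathbf c_\ell=\mathbf0 .
\end{align}

\subsection{The Integer Chain}

The integer chain is the case $\lat1=h\Z^{\nb}$ with $h>0$. Each coordinate of
$\mathbf x_k^\ell$ is then $h\rho^{\ell-1}$ times a \emph{balanced digit},
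that is, an integer of absolute value less than $\rho/2$. A uniform balanced
digit has mean zero and variance $\sigma_\rho^2=(\rho^2-1)/12$. The noise is
\emph{discrete Gaussian of scale} $s_\ell>0$ if all coordinates of
$\mathbf z_1^\ell,\ldots,\mathbf z_K^\ell$ are independent, with mass
proportional to $e^{-y^2/(2s_\ell^2)}$ at $y\in h\rho^{\ell-1}\Z$.

\section{Carries and Sufficient Margins}
\label{sec:carry}

By \eqref{eq:nocarry}, the margin has to cover a data term and a noise term.
The data term is of order $K$ in general and of order $\sqrt K$ when the
symbols are independent and centered.

\begin{theorem}[Sufficient margins]\label{thm:margin}
Let $\delta_w,\delta_z\in(0,1)$, put $\lambda=\log(2L/\delta_w)$, and let
$u_\ell$ satisfy $\Prob[\|\mathbf Z_\ell\|>u_\ell]\le\delta_z/L$.
\begin{enumerate}[leftmargin=1.6em,label=(\alph*)]
\item \emph{Arbitrary symbols.} We have
$\Prob[\mathbf c_\ell\ne\mathbf0]\le\delta_z/L$ whenever
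\begin{align}\label{eq:worst}
\rho^{m_\ell}p_{\ell+1}>Kr_{\ell+1}+u_\ell .
\end{align}
\item \emph{Centered symbols.} Let
$\mathbf x_1^\ell,\ldots,\mathbf x_K^\ell$ be independent with mean zero, and
put $V_\ell=\sum_k\E\|\mathbf x_k^\ell\|^2$. We have
$\Prob[\mathbf c_\ell\ne\mathbf0]\le(\delta_w+\delta_z)/L$ whenever
\begin{align}\label{eq:conc}
\rho^{m_\ell}p_{\ell+1}>\sqrt{2V_\ell\lambda}
+\tfrac13r_{\ell+1}\lambda+u_\ell .
\end{align}
\item \emph{Noise radius.} For discrete Gaussian noise of any scale
$s_\ell>0$ on the integer chain, one may take
\begin{align}\label{eq:noise}
u_\ell=s_\ell\sqrt{2K\nb\log(2\nb L/\delta_z)} .
\end{align}
\end{enumerate}
The probability of a carry in some layer is at most $\delta_z$ if all layers
follow (a), and at most $\delta_w+\delta_z$ if all follow (b). For a fixed
chain and fixed $\delta_w$, rule (b) is met with
$m_\ell=\tfrac12\log_\rho K+O(1)$ when $\sqrt{V_\ell}$ and $u_\ell$ are
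$O(p_{\ell+1}\sqrt K)$. Rule (a) is met with $m_\ell=\log_\rho K+O(1)$ when
$u_\ell=O(p_{\ell+1}K)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

For identically distributed clients,
$V_\ell=K\,\E\|\mathbf x_1^\ell\|^2$, which equals
$K\nb h^2\rho^{2(\ell-1)}\sigma_\rho^2$ for uniform digits.

\begin{remark}[Relation to the original rule]
The condition in \cite[Thm.~1(b)]{psa} is \eqref{eq:conc} with
$\log(4L/\delta_w)$ in place of $\lambda$ and $\tfrac23$ in place of
$\tfrac13$, so it implies \eqref{eq:conc}. The radius \eqref{eq:noise} is
stated there for $s_\ell\ge h\rho^{\ell-1}/2$. Theorem~\ref{thm:margin}
therefore contains the original theorem.
\end{remark}

\section{Communication Cost}
\label{sec:rate}

Each digit of margin adds $\log_2\rho$ bits per coordinate to the upload. We
first bound the margin from below and then total the payload.

\subsection{Converse for Modular Observations}

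Following \cite{psa}, we consider one coordinate of the integer chain without
noise.

\begin{definition}[Layerwise modular decoder]\label{def:decoder}
Let $a_k^\ell$ be the balanced digit of client $k$ at layer $\ell$, and put
\begin{align*}
S_\ell=\sum_{k=1}^Ka_k^\ell,\quad
X=\sum_{\ell=1}^L\rho^{\ell-1}S_\ell,\quad
M_\ell=\rho^{1+m_\ell}.
\end{align*}
A layerwise modular decoder computes an estimate $\widehat X$ from the
residues $S_\ell\bmod M_\ell$, $1\le\ell\le L$, and from randomness
independent of the digits.
\end{definition}

Once everything outside layer $\ell$ is fixed, such a decoder has at most
$M_\ell$ possible answers. It fails when no $M_\ell$ values of $S_\ell$ carry
most of the probability.

\begin{theorem}[Necessary margins]\label{thm:converse}
Let the $KL$ digits be independent and uniform. For every $K\ge1$, every
layerwise modular decoder, and every layer $\ell$,
\begin{align}\label{eq:conv}
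\Prob[\widehat X=X]\le
\min\left\{1,\frac{M_\ell}{\sigma_\rho\sqrt K}\right\}.
\end{align}
In particular, if $\Prob[\widehat X=X]\ge1-\delta$ with $\delta\in(0,1)$, then
every layer has
\begin{align}\label{eq:convmargin}
m_\ell\ge\frac12\log_\rho K+\log_\rho\frac{(1-\delta)\sigma_\rho}{\rho}.
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

This is \cite[Thm.~2]{psa} with $C=K_0=1$.

\subsection{Payload of a Release Schedule}

A schedule groups consecutive layers into $R$ stages of widths
$b_1,\ldots,b_R$ with sum $L$. Stage $i$ merges its digits into one balanced
digit of radix $q_i=\rho^{b_i}$ and exposes the sum over clients modulo
$q_i\rho^{m_i}$. The payload is $(L+\sum_im_i)\log_2\rho$ bits per coordinate.
Let $\mathcal R^\star(R)$ be the least payload of an $R$-stage schedule that
allows $X$ to be recovered with probability at least $1-\delta$ under the
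prior of Theorem~\ref{thm:converse}.

\begin{corollary}[Optimal payload]\label{cor:rate}
For $K\ge1$, $1\le R\le L$, and $\delta\in(0,1)$,
\begin{align*}
\mathcal R^\star(R)=L\log_2\rho+\frac R2\log_2K+R\log_2\gamma
\end{align*}
for some $\gamma$ with $(1-\delta)/4\le\gamma\le2\rho\log(2R/\delta)$. For
fixed $L$, $\rho$, and $\delta$, it follows that
$\mathcal R^\star(R)-\mathcal R^\star(1)=\tfrac{R-1}2\log_2K+O(R)$.
\end{corollary}

\begin{proof}
The merged digits are independent and uniform. The proof of
Theorem~\ref{thm:converse} uses the radix of only one layer, so it gives
$q_i\rho^{m_i}\ge(1-\delta)\sigma_{q_i}\sqrt K$ for each stage. Since
$\sigma_q>q/4$ for $q\ge3$, the lower bound follows.

For the upper bound, put $\lambda=\log(2R/\delta)>\tfrac23$. Apply
\eqref{eq:tail} below with $r=q_i/2$ and $V\le Kq_i^2/12$. Except with
probability $\delta/R$, the sum at stage $i$ has absolute value at most
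\begin{align*}
\frac{q_i}2\left(\sqrt{2K\lambda/3}+\lambda/3\right)
<\frac{q_i}2\cdot2\lambda\sqrt K .
\end{align*}
Choose $m_i$ with $2\lambda\sqrt K\le\rho^{m_i}<2\rho\lambda\sqrt K$. With
probability at least $1-\delta$, all stage sums equal their centered residues,
and these determine $X$.
\end{proof}

\section{Discussion and Limitations}
\label{sec:disc}

The simplification lies in the two estimates that \cite{psa} cites. One
comparison of power series replaces the derivative estimate and
supermartingale behind the vector Bernstein inequality. It needs no induction
over clients, symmetrization, or reduction of dimension. One pointwise
inequality replaces the local limit theorem, and with it the characteristic
functions, the aperiodicity check, and the passage to large $K$. Both
estimates, \eqref{eq:tail} and \eqref{eq:atom}, were already known, and the
devices used to prove them are classical (Section~\ref{sec:related}). Our
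contribution is the short route they give to the complete margin law.

The converse does not attain the best constant. For $K\ne2$, the theorem of
\cite{mr} improves \eqref{eq:atom} by the factor $\sqrt{2\pi}$. This would
raise \eqref{eq:convmargin} by less than one digit, since
$\sqrt{2\pi}<3\le\rho$.

As in \cite{psa}, the converse concerns decoders that see one residue per
layer, and it says nothing about joint or interactive encodings. The secrecy,
privacy, and distortion results of that paper are separate from the margin law
and are not treated here.

\section{Conclusion}
\label{sec:concl}

The $\tfrac12\log_\rho K$ overflow margin of PSA follows from two elementary
calculations, one with a power series and one with a clipped sum. They cover
the full hypotheses of the original theorems and give explicit bounds on the
margin and the payload for every number of clients.

\appendices

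\section{Proof of Theorem~\ref{thm:margin}}
\label{app:margin}

Let $\mathbf x_1,\ldots,\mathbf x_K$ be independent zero-mean vectors of norm
at most $r$, with sum $\mathbf S$, and put $V=\sum_k\E\|\mathbf x_k\|^2$. The
first two steps show that, for every $\lambda>0$,
\begin{align}\label{eq:tail}
\Prob\bigl[\|\mathbf S\|>\sqrt{2V\lambda}+r\lambda/3\bigr]\le2e^{-\lambda}.
\end{align}
We may assume $V>0$, since otherwise $\mathbf S=\mathbf0$ almost surely. Set
\begin{align*}
v=\sqrt{V/(2\lambda)},\qquad w=v+r/3,
\end{align*}
and write $\mathbf y_k=\mathbf x_k/w$ and $\xi_k=\|\mathbf y_k\|$.

\emph{1) Comparing two series.} Multiplying out the powers of
$\|\sum_k\mathbf y_k\|^2$ and of $\sum_k\xi_k$ gives
\begin{align}
\cosh\frac{\|\mathbf S\|}{w}
&=\sum_{j\ \mathrm{even}}\frac1{j!}\sum_{k_1,\ldots,k_j}\,
\prod_{i=1}^{j/2}\langle\mathbf y_{k_{2i-1}},\mathbf y_{k_{2i}}\rangle,
\label{eq:ser1}\\
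\prod_ke^{\xi_k}
&=\sum_{j\ge0}\frac1{j!}\sum_{k_1,\ldots,k_j}\xi_{k_1}\cdots\xi_{k_j}.
\label{eq:ser2}
\end{align}
The terms of \eqref{eq:ser2} are nonnegative and, by Cauchy--Schwarz, dominate
the corresponding terms of \eqref{eq:ser1} in absolute value. Their sum is
bounded, so expectations may be taken term by term.

Delete from both series every term in which some client index occurs exactly
once. A deleted term of \eqref{eq:ser1} is linear in that client's vector,
which is centered and independent of the others, so the expectation of
\eqref{eq:ser1} is unchanged. In \eqref{eq:ser2} we delete exactly the
monomials having degree one in some $\xi_k$, which amounts to removing the
linear term from each factor $e^{\xi_k}$. Comparing what remains,
\begin{align}\label{eq:cosh}
\E\cosh\frac{\|\mathbf S\|}{w}\le\E\prod_k\bigl(e^{\xi_k}-\xi_k\bigr).
\end{align}

\emph{2) Markov's inequality.} Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$ and
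$\xi_k\le r/w<3$,
\begin{align*}
e^{\xi_k}-\xi_k
\le1+\frac{\xi_k^2}{2\bigl(1-r/(3w)\bigr)}
=1+\frac{\|\mathbf x_k\|^2}{2vw}.
\end{align*}
By independence and $1+x\le e^x$, the right side of \eqref{eq:cosh} is at most
$e^{V/(2vw)}=e^{\lambda v/w}$. As $\cosh x\ge e^x/2$,
\begin{align*}
\Prob[\|\mathbf S\|>\lambda(v+w)]
\le2e^{-\lambda(v+w)/w}e^{\lambda v/w}=2e^{-\lambda}.
\end{align*}
This is \eqref{eq:tail}, because $\lambda(v+w)=\sqrt{2V\lambda}+r\lambda/3$.

\emph{3) The margin rules.} Part (a) follows from \eqref{eq:nocarry}, the
choice of $u_\ell$, and $\|\mathbf S_\ell\|\le Kr_{\ell+1}$. For part (b),
replace the last bound by \eqref{eq:tail}, which fails with probability at
most $2e^{-\lambda}=\delta_w/L$. Adding over the layers gives the total carry
probabilities.

If $\sqrt{V_\ell}$ and $u_\ell$ are at most $Ap_{\ell+1}\sqrt K$, then
\eqref{eq:conc} holds once
$\rho^{m_\ell}>(A\sqrt{2\lambda}+\kappa\lambda/3+A)\sqrt K$. If
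$u_\ell\le Ap_{\ell+1}K$, then \eqref{eq:worst} holds once
$\rho^{m_\ell}>(\kappa+A)K$. Taking logarithms gives the two margin orders.

\emph{4) The noise radius.} Write $s=s_\ell$ and $\eta=h\rho^{\ell-1}$, and let
$\Theta(c)=\sum_{y\in\eta\Z}e^{-(y-c)^2/(2s^2)}$. This smooth periodic function
has the Fourier series (Poisson summation)
\begin{align*}
\Theta(c)=\frac{s\sqrt{2\pi}}{\eta}\sum_{j\in\Z}
e^{-2\pi^2s^2j^2/\eta^2}\cos\frac{2\pi jc}{\eta},
\end{align*}
so $\Theta(c)\le\Theta(0)$. For one noise coordinate $z$ and any real
$\theta$, completing the square gives
\begin{align*}
\E e^{\theta z}=e^{\theta^2s^2/2}\,\Theta(\theta s^2)/\Theta(0)
\le e^{\theta^2s^2/2}.
\end{align*}
By independence and Markov's inequality with $\theta=\pm t/(Ks^2)$, a
coordinate of $\mathbf Z_\ell$ exceeds $t>0$ in absolute value with
probability at most $2e^{-t^2/(2Ks^2)}$. For $t=u_\ell/\sqrt{\nb}$ with
$u_\ell$ as in \eqref{eq:noise}, this equals $\delta_z/(\nb L)$. Adding over
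the $\nb$ coordinates proves part (c). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

Write $a_k=a_k^\ell$ and $S=S_\ell$ for the chosen layer.

\emph{1) No value is likely.} Fix $s\in\Z$, and let $f(y)$ be $y-s$ clipped to
$[-\rho,\rho]$. Put $T_k=S-a_k$, and let $E_k$ be the event
$|T_k-s|<\rho/2$. Given $T_k$, exactly one of the $\rho$ values of $a_k$ makes
$S=s$ if $E_k$ holds, and none does otherwise. Hence
$\Prob[E_k]=\rho\,\Prob[S=s]$. Moreover,
\begin{align}\label{eq:ramp}
a_k\bigl(f(S)-f(T_k)\bigr)\ge a_k^2\,\mathbf 1_{E_k}.
\end{align}
Indeed, the left side is always nonnegative because $f$ is nondecreasing. On
$E_k$ it equals $a_k^2$, because neither $S-s$ nor $T_k-s$ is clipped.

The digit $a_k$ is centered and independent of $T_k$, so taking expectations
in \eqref{eq:ramp} gives $\E[a_kf(S)]\ge\sigma_\rho^2\rho\,\Prob[S=s]$.
Summing over $k$ and using $\E S^2=K\sigma_\rho^2$,
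\begin{align*}
K\sigma_\rho^2\rho\,\Prob[S=s]\le\E[Sf(S)]\le\rho\,\E|S|
\le\rho\sigma_\rho\sqrt K .
\end{align*}
Therefore
\begin{align}\label{eq:atom}
\Prob[S=s]\le\frac1{\sigma_\rho\sqrt K}\qquad\text{for all }s\in\Z .
\end{align}

\emph{2) Counting answers.} Condition on the decoder's randomness and on the
digits of the other layers. This does not change the law of $S$. Now $X$ is an
injective function of $S$, while $\widehat X$ is a function of
$S\bmod M_\ell$ and takes at most $M_\ell$ values. Thus $\widehat X=X$ for at
most $M_\ell$ values of $S$. Applying \eqref{eq:atom} to each and averaging
over the conditioning proves \eqref{eq:conv}. Solving
$1-\delta\le\rho^{1+m_\ell}/(\sigma_\rho\sqrt K)$ for $m_\ell$ gives
\eqref{eq:convmargin}. \hfill$\blacksquare$

\end{document}
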